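# A Short Proof That Top-Down and Bottom-Up Forecasts Are Least-Squares Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Johnson, Klee and Malloy proved that top-down and bottom-up forecasts are limits of weighted least-squares reconciliation on a tree-based hierarchy. Their proof estimates Lagrange multipliers through determinants and cofactors. We give a short proof of the full theorem that uses no multipliers, determinants or matrix inverses. It needs one fact about least squares: the residual is orthogonal to every coherent vector. The argument also gives the sharp convergence order $1/M$, where $M$ is the weight ratio between levels, and an explicit condition under which the reconciled forecasts are positive.

## 1 Introduction

Forecasts of a total and of its parts, when produced separately, rarely add up. The top-down remedy keeps the total and divides it into shares. The bottom-up remedy keeps the finest forecasts and sums them. Least-squares reconciliation instead adjusts all the initial forecasts $\hat{\mathbf y}\in\mathbb R^N$ at once, by solving

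$$
\min_{\mathbf y}\ \frac12\sum_{n=1}^N w_n(y_n-\hat y_n)^2\qquad\text{s.t.}\quad \mathbf A\mathbf y=\mathbf 0. \tag{1}
$$

Here the weights $w_n$ are positive and $\mathbf A$ records the aggregation constraints. Vectors in the kernel of $\mathbf A$ are called *coherent*.

The main theorem of Wang et al. [9, Theorem 4.2] connects these methods. If the weights $1/\hat y_n$ are tilted geometrically toward the top or the bottom of a hierarchy, the solution of Eq. (1) tends to the top-down or bottom-up forecast, respectively.

Our contributions are these:

1. We give a short, self-contained proof of that theorem under its original hypotheses. See Appendix A, which contains the whole proof.
2. We extract explicit error bounds from the same argument. See Section 3.1.
3. We recover the nonnegativity theorem of [9], and show that negative forecasts can occur on a tree at any fixed finite tilt. See Section 3.2.

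Section 2 states the theorem and explains the idea, Section 3 gives the extensions, and Section 4 discusses earlier work.

## 2 Formulation and Main Result

### 2.1 Hierarchies and weightings

We use the setting of [9], including its standing assumption $\hat{\mathbf y}>\mathbf 0$. A *tree-based hierarchy* $\mathcal H$ on the items $1,\dots,N$ is a system of constraints

$$
y_{p_k}=\sum_{c\in C_k}y_c,\qquad 1\le k\le K, \tag{2}
$$

in which $p_k$ is the *parent* of the items in $C_k$. The child sets $C_k$ are nonempty and pairwise disjoint, and the parent relation has no cycles. One item may be the parent in several constraints. If this never happens, $\mathcal H$ is *strict*.

A *root* has no parent and a *leaf* has no children. There may be several roots, and leaves may lie at different depths. The *depth* $D(n)$ is the number of proper ancestors of $n$, and the *height* is $H(n)=D_{\max}-D(n)$. For $M\ge1$, the two weightings are

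$$
w_n=M^{H(n)}/\hat y_n\quad(\textit{top-heavy}),\qquad\qquad w_n=M^{D(n)}/\hat y_n\quad(\textit{bottom-heavy}).
$$

In either case $\mathbf y^*(M)$ denotes the unique solution of Eq. (1) with the constraints (2).

Put $S_k=\sum_{c\in C_k}\hat y_c$. The *top-down forecast*, or share-based disaggregation, is the vector $\mathbf z$ defined by

$$
z_n=\hat y_n\ \text{ for each root } n,\qquad z_s=\frac{\hat y_s}{S_k}\,z_{p_k}\ \text{ for } s\in C_k. \tag{3}
$$

For strict $\mathcal H$, the *bottom-up forecast* is the vector $\mathbf z$ defined by

$$
z_\ell=\hat y_\ell\ \text{ for each leaf }\ell,\qquad z_{p_k}=\sum_{c\in C_k}z_c. \tag{4}
$$

### 2.2 The limit theorem

The following is Theorem 4.2 of [9], with a rate added.

**Theorem 2.1.** *Let $\mathcal H$ be a tree-based hierarchy and let $M\to\infty$.*

1. *Under the top-heavy weighting, $\mathbf y^*(M)$ converges to the top-down forecast.*
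2. *If $\mathcal H$ is strict, then under the bottom-heavy weighting $\mathbf y^*(M)$ converges to the bottom-up forecast.*

*In both cases the error is $O(1/M)$.*

The idea is to move one unit of forecast while preserving coherence. We can add a unit at a root, or transfer a unit between two siblings, and then repair the constraints using only deeper items. In a strict hierarchy we can also add a unit at a leaf and repair the constraints using only its ancestors.

At the optimum, each such move has zero first-order cost. Under the appropriate weighting, the repairs are discounted by a factor of at least $M$. So, up to a small error, top-heavy weights fix the roots and scale siblings by a common factor, while bottom-heavy weights fix the leaves. These conditions are exactly Eqs. (3) and (4). Appendix A gives the proof.

## 3 Discussion and Extensions

### 3.1 How large must $M$ be?

Let $\mathbf z$ be the relevant limit, and let $b$ be the largest number of constraints with a common parent. Thus $b=1$ for a strict hierarchy. Set

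$$
\alpha=\max_n\frac{z_n}{\hat y_n},\qquad \beta=\max_n\frac{\hat y_n}{z_n},\qquad
\theta=\begin{cases}\dfrac{\alpha b\,(1+2\beta D_{\max})}{M-b}&\text{(top-heavy)},\\[2ex] \dfrac{\alpha}{M-1}&\text{(bottom-heavy)}.\end{cases}
$$

**Proposition 3.1.** *In either case of Theorem 2.1, if $M>b$ and $\theta<1$, then*

$$
\max_n\left|\frac{y^*_n(M)}{z_n}-1\right|\le\frac{\theta}{1-\theta}.
$$

The proof is in Appendix B. The number of items does not appear in the bound.

### 3.2 When are the reconciled forecasts positive?

By Proposition 3.1, $\mathbf y^*(M)>\mathbf 0$ whenever $M>b$ and $\theta<1/2$. For bottom-heavy weights this condition reads $M>2\alpha+1$. Adding the constraint $\mathbf y\ge\mathbf 0$ to Eq. (1) then changes nothing.

Some condition of this kind is needed. Appendix D gives a four-item hierarchy on which, for every fixed $M$, both weightings turn some positive input into a forecast with a negative entry. The same example shows that the order $1/M$ cannot be improved.

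Our method also recovers the nonnegativity result of [9, Theorem 4.1 and Corollary A.2]. The proof is in Appendix C.

**Proposition 3.2.** *Suppose each column of $\mathbf A\in\{0,\pm1\}^{K\times N}$ has exactly one nonzero entry, and $w_n=1/\hat y_n$. Then the solution of Eq. (1) is nonnegative. It is positive on the support of every row that contains both signs.*

## 4 Related Work

Theorem 2.1 and the two weightings are due to Wang et al. [9], whose proof is the only earlier one we know. They rescale $\mathbf A\mathbf W^{-1}\mathbf A^\top$, where $\mathbf W=\operatorname{diag}(w_n)$, and classify its entries by cases. They then compare the degrees in $M$ of its determinant and cofactors. A second degree argument gives limits for the rescaled multipliers, from which the forecasts are recovered. Our proof works with the forecasts throughout and needs none of these steps.

Least-squares reconciliation appears in Byron [2], and Eq. (3) is the forecast-proportions method of Athanasopoulos et al. [1]. For a single fixed total, the link between reciprocal weights and proportional adjustment goes back at least to Deming and Stephan [3]. The path identity used in Appendix A.3 is the usual normal equation for regression on the leaves. That regression is the viewpoint of Hyndman et al. [6] in forecasting and of Hay et al. [5] in differential privacy.

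For general matrices, Vavasis and Ye [8] showed that widely separated weights lead to a *layered* least-squares solution, and Kitahara and Tsuchiya [7] estimated the distance to it. One could derive Theorem 2.1 by invoking that theory and then identifying the layered solution. Kernel vectors of minimal support, such as our test vectors, are a standard tool in that area; see the survey [4]. We use no result from these papers.

## References

[1] G. Athanasopoulos, R. A. Ahmed, and R. J. Hyndman. Hierarchical forecasts for Australian domestic tourism. *International Journal of Forecasting*, 25, 2009.

[2] R. P. Byron. The estimation of large social account matrices. *Journal of the Royal Statistical Society, Series A*, 141, 1978.

[3] W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, 11, 1940.

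[4] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[5] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *Proceedings of the VLDB Endowment*, 3, 2010. arXiv:0904.0942.

[6] R. J. Hyndman, R. A. Ahmed, G. Athanasopoulos, and H. L. Shang. Optimal combination forecasts for hierarchical time series. *Computational Statistics & Data Analysis*, 55, 2011.

[7] T. Kitahara and T. Tsuchiya. An analysis of weighted least squares method and layered least squares method with the basis block lower triangular matrix form. Optimization Online, May 2008.

[8] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

[9] T. Wang, M. C. Johnson, S. Klee, and M. L. Malloy. Billions-scale forecast reconciliation. arXiv:2602.05030, 2026.

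# Appendix

## A Proof of Theorem 2.1

### A.1 Notation and orthogonality

Let $h=H$ in the top-heavy case and $h=D$ in the bottom-heavy case. Write

$$
\mathbf y=\mathbf y^*(M),\qquad r_n=\frac{y_n}{\hat y_n}-1,\qquad R=\max_n|r_n|.
$$

Constants in $O(\cdot)$ depend only on $\mathcal H$ and $\hat{\mathbf y}$. We do not assume that $R$ stays bounded as $M$ grows.

If $\mathbf v$ is coherent, the objective in Eq. (1) has zero derivative at $\mathbf y$ in the direction $\mathbf v$. That is,

$$
\sum_n M^{h(n)}\,v_n r_n=0. \tag{5}
$$

Suppose also that $\mathbf v\ne\mathbf 0$ has entries in $\{0,\pm1\}$. Call the items of its support with the largest $h$ its *heaviest* items. Dividing Eq. (5) by their power of $M$ makes every other term at most $R/M$ in absolute value. Hence

$$
\sum_{n\text{ heaviest}}v_nr_n=O(R/M). \tag{6}
$$

### A.2 Top-heavy weights

Given an item $n$, mark it. Whenever an item is marked, mark exactly one child in each constraint of which it is the parent. Let $\mathbf u^n$ be the indicator vector of the marked items.

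If $n\notin C_k$, then constraint $k$ has either no marked item, or a marked parent and exactly one marked child. So $\mathbf u^n$ satisfies it. If $n\in C_k$, then $n$ is the only marked item in constraint $k$. It follows that:

- for a root $n$, the vector $\mathbf u^n$ is coherent, and its only heaviest item is $n$;
- for distinct $s,c\in C_k$, the vector $\mathbf u^s-\mathbf u^c$ is coherent, and its heaviest items are $s$ and $c$.

By Eq. (6),

$$
y_n=\hat y_n+O(R/M)\ \text{ for each root }n,\qquad \frac{y_s}{\hat y_s}-\frac{y_c}{\hat y_c}=O(R/M)\ \text{ for } s,c\in C_k.
$$

Multiply the second relation by $\hat y_s\hat y_c/S_k$ and sum over $c\in C_k$. Since $\mathbf y$ is coherent, this gives

$$
y_s=\frac{\hat y_s}{S_k}\,y_{p_k}+O(R/M).
$$

So $\mathbf y$ satisfies the recursion (3) up to $O(R/M)$. Induction on depth gives $\mathbf y=\mathbf z+O(R/M)$, where $\mathbf z$ is the top-down forecast.

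### A.3 Bottom-heavy weights

Let $\mathbf v$ be the indicator vector of a leaf $\ell$ and all its ancestors. Since $\mathcal H$ is strict, every constraint meets this path either not at all, or in its parent and exactly one child. So $\mathbf v$ is coherent, and its only heaviest item is $\ell$.

By Eq. (6), $y_\ell=\hat y_\ell+O(R/M)$. Summing over the leaves below each item gives $\mathbf y=\mathbf z+O(R/M)$, where $\mathbf z$ is the bottom-up forecast.

### A.4 Passing to the limit

In both cases $\mathbf y=\mathbf z+O(R/M)$, and $\mathbf z$ does not depend on $M$. By the definition of $R$, there is therefore a constant $B$, independent of $M$, such that

$$
R\le B+BR/M.
$$

For $M\ge2B$ this gives $R\le 2B$. Hence $\mathbf y=\mathbf z+O(1/M)$. ∎

## B Explicit constants

*Proof of Proposition 3.1.* Keep the notation of Appendix A, and put

$$
\delta=\max_n\left|\frac{y_n}{z_n}-1\right|,\qquad \eta=\sum_{j\ge1}\Big(\frac bM\Big)^j=\frac b{M-b}.
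$$

In the top-heavy case, $\mathbf u^n$ has at most $b^j$ marked items $j$ levels below $n$. So Eq. (5) gives $|r_n|\le\eta R$ at each root, and $|r_s-r_c|\le2\eta R$ for $s,c\in C_k$. Averaging over $c$ with weights $\hat y_c/S_k$ yields

$$
\left|\frac{y_s}{\hat y_s}-\frac{y_{p_k}}{S_k}\right|\le2\eta R.
$$

Multiplying by $\hat y_s/z_s=S_k/z_{p_k}\le\beta$ gives $|y_s/z_s-y_{p_k}/z_{p_k}|\le2\beta\eta R$. Summing along the path from a root, we obtain $\delta\le(1+2\beta D_{\max})\eta R$.

In the bottom-heavy case $b=1$, and the path above a leaf $\ell$ has one item on each level. So Eq. (5) gives $|y_\ell-z_\ell|\le\eta Rz_\ell$. Summing over the leaves below each item gives $\delta\le\eta R$.

In both cases $\mathbf z$ is positive and agrees with $\hat{\mathbf y}$ at some item. Thus $\alpha\ge1$, and

$$
|r_n|\le\frac{z_n}{\hat y_n}\,\delta+\left|\frac{z_n}{\hat y_n}-1\right|\le\alpha(\delta+1).
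$$

Substituting this bound for $R$ gives $\delta\le\theta(1+\delta)$, which rearranges to the claim. ∎

## C Rows with disjoint supports

*Proof of Proposition 3.2.* Equation (5) holds for any constraint matrix, here with $h=0$. Fix a nonzero row $(a_n)$ of $\mathbf A$, with support $I$, and let $\mathbf e_i$ denote the standard basis vectors.

For $i,j\in I$, the vector $a_i\mathbf e_i-a_j\mathbf e_j$ is coherent. So $a_ir_i$ takes a single value $\tau$ on $I$, which means that $y_i=\hat y_i(1+a_i\tau)$. The constraint $\sum_{i\in I}a_iy_i=0$ now gives

$$
\tau=-\frac{\sum_{i\in I}a_i\hat y_i}{\sum_{i\in I}\hat y_i}.
$$

Hence $|\tau|\le1$, with strict inequality if the row contains both signs. ∎

## D A counterexample to nonnegativity at finite $M$

**Example D.1.** Take the strict hierarchy $y_1=y_2+y_3$, $y_3=y_4$, with $\hat{\mathbf y}=(1,1,L,L)$ and $L>0$. Up to a common factor the weights are $t^{D(n)}/\hat y_n$, where $t=1/M$ in the top-heavy case and $t=M$ in the bottom-heavy case.

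Applying Eq. (5) to $(1,1,0,0)$ and $(1,0,1,1)$ gives

$$
(y_2+y_3-1)+t(y_2-1)=0,\qquad (y_2+y_3-1)+(t+t^2)\Big(\frac{y_3}{L}-1\Big)=0.
$$

Solving, we find

$$
y_2=\frac{(1+t)^2-tL}{(1+t)^2+L}.
$$

Under either weighting, $y_2<0$ exactly when $L>M+2+1/M$.

Now fix $L$ and let $M\to\infty$. Then $M(y_2-z_2)$ tends to $L(1-L)/(1+L)^2$ in the top-heavy case and to $-L$ in the bottom-heavy case. Taking $L\ne1$ shows that the rate in both parts of Theorem 2.1 is sharp.
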